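\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}\newcommand{\alg}{\mathtt{Alg}}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}

\title{Uniform-PAC Guarantees at Every Confidence Level\\
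for RL with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A uniform-PAC guarantee bounds the number of $\epsilon$-suboptimal episodes for all $\epsilon$ at once, but for one failure probability $\delta$ chosen in advance. The known algorithms may never converge, and they have linear expected regret. We determine what a single randomized algorithm can guarantee for all $\epsilon$ and all $\delta$, with adversarial action sets or initial states. Under a metric entropy condition, a black-box reduction turns a fixed-confidence sample complexity $n$ into $\tilde O(\Phi(1/\epsilon)+\Phi^*(\epsilon n))$, where $\Phi$ is a growth function chosen by the user and $\Phi^*$ is its convex conjugate. For bandits with bounded eluder dimension, we prove a matching lower bound along this whole frontier. In particular, for $a\ge2$, the rate $\epsilon^{-a}\log^b(1/\delta)$ is attainable up to logarithmic factors if and only if $1/a+1/b\le1$. For nonlinear bandits, model-based RL, and model-free RL with low Bellman eluder dimension, we obtain algorithms that converge almost surely, play $\tilde O(\epsilon^{-2})$ $\epsilon$-suboptimal episodes in expectation, and have $\tilde O(\sqrt K)$ expected regret. The model-free result also answers a question of Wu, He and Gu.
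\end{abstract}

\section{Introduction}

A basic requirement for a reinforcement learning (RL) algorithm is that its policies converge to an optimal one. Neither a regret bound nor a PAC bound ensures this. \citet{dann} therefore introduced the uniform-PAC guarantee: with probability $1-\delta$, the number of $\epsilon$-suboptimal episodes is bounded for every $\epsilon$. \citet{he} obtained it with linear function approximation. \citet{wu} extended it to nonlinear bandits and model-based RL, with bounds in terms of the eluder dimension $d_E$ and an entropy parameter $d_K$.

These guarantees are uniform in $\epsilon$ only. The algorithms take $\delta$ as an input, and on an event of positive probability they can stay with a bad policy forever. This is not a defect of the analysis. \citet[Theorem 1]{dann} showed that a finite PAC bound rules out sublinear expected regret, and the two goals have since been regarded as incompatible \citep[see, e.g.,][]{liu}.

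That argument counts pulls of a bad arm, so it does not apply to the suboptimality of a \emph{randomized} policy. It is not clear, however, how to use randomization. An adversary who picks the initial states can withhold the difficult ones until any time-based exploration schedule has decayed.

In this paper, we show that one algorithm can be uniform-PAC for all $\delta$ simultaneously, and we find the price. Write the fixed-confidence sample complexity as a product $n=(1/\epsilon)\cdot(\epsilon n)$. The price is the passage from the left side to the right side of Young's inequality,
\[
n\le\Phi(1/\epsilon)+\Phi^*(\epsilon n).
\]
The function $\Phi$ limits the exploration on a typical run. Its conjugate $\Phi^*$ governs the time needed to recover from an unlucky run. Our contributions are as follows.
\begin{itemize}
\item We give a black-box reduction that attains the right side up to logarithmic factors (Theorem~\ref{thm:upper}). It applies to any episodic problem that has deterministic fixed-confidence learners and whose policy values satisfy an entropy bound.
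\item We show that the conjugate term is necessary (Theorem~\ref{thm:lower}). For nonlinear bandits the frontier is $\Phi(1/\epsilon)+\Phi^*(d_E\log(1/\delta)/\epsilon)$. In particular, keeping the rate $\epsilon^{-2}$ forces a term in $\log^2(1/\delta)$.
\item For nonlinear bandits and model-based RL, we obtain the rates of \citet{wu} \emph{in expectation}, together with almost sure convergence and the corresponding $\sqrt K$ expected regret.
\item We prove the analogous result under low Bellman eluder dimension with respect to roll-in distributions. \citet{wu} left this case open even for fixed $\delta$.
\end{itemize}
Table~\ref{tab} compares the bounds with rate $\epsilon^{-2}$.

\begin{table}[ht]
\centering\small
\caption{Uniform-PAC bounds. Values are scaled to $[0,1]$, $u=\log(e/\delta)$, and $d_B$ is the Bellman eluder dimension. In Theorem~\ref{thm:mdp}, $d_K$ refers to covers in total variation.}\label{tab}
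\begin{tabular}{llccc}
\toprule
Setting & Result & Sample complexity & Needs $\delta$ & Converges a.s.\\
\midrule
Bandits & \citet{wu} & $d_Ed_Ku/\epsilon^2$ & yes & no\\
& Theorem~\ref{thm:bandit} & $d_E(d_K+u^2/d_K)/\epsilon^2$ & no & yes\\
Model-based & \citet{wu} & $Hd_Ed_Ku/\epsilon^2$ & yes & no\\
& Theorem~\ref{thm:mdp} & $Hd_E(d_K+u^2/d_K)/\epsilon^2$ & no & yes\\
Model-free & Theorem~\ref{thm:be} & $H^2d_B(d_K+u^2/d_K)/\epsilon^2$ & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Uniform-PAC Guarantees and Function Approximation}
Besides the works above, \citet{liu} strengthened uniform-PAC to a last-iterate guarantee, and \citet{ke} proved a uniform-PAC bound under linear $Q^\pi$-realizability with deterministic dynamics. Both work at a fixed $\delta$. The eluder dimension is due to \citet{russo}. The model-based setting and value-targeted regression are due to \citet{ayoub}, and the Bellman eluder dimension to \citet{jin}. We use their optimistic planning rules. Our level sets of bounded size are modeled on those of \citet{he} and \citet{wu}, although here they ration exploration and do not split the data.

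\subsection{Tail Bounds and Almost Sure Convergence}
The tension between typical regret and its tail was studied by \citet{salomon} and \citet{fan}. The closest work is \citet{simchi}, who found the optimal trade-off for the cumulative regret of multi-armed bandits and extended their algorithms to linear bandits. Our lower bound is the uniform-PAC counterpart of theirs, and it uses the same change-of-measure method \citep{lai}. Their upper bounds concern regret, which does not bound the total number of bad episodes. \citet{cohen} used randomization to obtain almost sure convergence in countable classes of environments, without sample complexity bounds.

Our reduction borrows three ideas. Running more cautious learners less often comes from \citet{lykouris}. Choosing probabilities from predicted gaps comes from \citet{abe} and \citet{foster}. Our predictor is a form of defensive forecasting \citep{vovk}.

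\section{Preliminaries}
\paragraph{Notation} Let $\eta_l=2^{-l}$ and $\sigma_\alpha(z)=\operatorname{sgn}(z)(|z|-\alpha)_+$. We write $\tilde O(x)$ for a quantity at most $Cx\log^C(e+x)$. Thus $\tilde O$ can hide powers of $\log\log(1/\delta)$, but not powers of $\log(1/\delta)$. We assume that the maxima in our algorithms are attained and that all selections are measurable.

\subsection{Episodic Decision Making}
An unknown model $M$ lies in a known class $\cM$. In episode $k$, an adversary who knows $M$ and the entire past picks a context $s_k$. The learner chooses a distribution $p_k$ over a policy set $\Pi(s_k)$, draws $\pi_k\sim p_k$, and receives an observation with law $M(s_k,\pi_k)$. The observation includes a return $Y_k$ with mean $J_M(s_k,\pi_k)\in[0,1]$ and conditionally $1$-sub-Gaussian noise. Define
\[
\Delta_k=\sup_\pi J_M(s_k,\pi)-\EE_{\pi\sim p_k}J_M(s_k,\pi),\qquad
N_\epsilon=\sum_{k\ge1}\ind\{\Delta_k>\epsilon\},\qquad
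\mathrm{Regret}(K)=\sum_{k\le K}\Delta_k.
\]
We write $\EE_k$ and $\PP_k$ for conditioning on the past and on $s_k$. Let $\cJ=\{J_M:M\in\cM\}$.

In a bandit, the context is the action set and a policy is an action. In a Markov decision process (MDP), the context is the initial state, and $p_k$ is a mixture of policies that is sampled at the start of the episode. A learner is \emph{deterministic} if it picks one policy as a function of its past episodes and the current context.

\subsection{The Confidence-Free Uniform-PAC Guarantee}
\begin{definition}
A learner is \emph{confidence-free uniform-PAC} with sample complexity $N(\epsilon,\delta)<\infty$ if, for every model, every adversary and \emph{every} $\delta\in(0,1)$,
\[
\PP\big(\forall\epsilon\in(0,1],\ N_\epsilon\le N(\epsilon,\delta)\big)\ge1-\delta.
\]
\end{definition}
The usual definition requires this for a single $\delta$, on which the learner may depend. Letting $\delta\to0$ shows that a confidence-free learner has $\Delta_k\to0$ almost surely.

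\begin{definition}
For $c\ge2$, a \emph{$c$-profile} is a continuous function $\Phi:(0,\infty)\to(0,\infty)$ such that $\Phi(x)/x^c$ is nondecreasing. Its conjugate is $\Phi^*(y)=\sup_{x>0}\{xy-\Phi(x)\}$. We write $\psi$ for the inverse of the increasing bijection $x\mapsto\Phi(x)/x$ of $(0,\infty)$.
\end{definition}
For $y>0$ and $t\ge1$,
\begin{equation}\label{eq:profile}
\psi(2^{c-1}y)\le2\psi(y),\qquad
\Phi^*(y)\le y\psi(y)\le\Phi^*(2y),\qquad
\Phi^*(ty)\le t^2\Phi^*(y).
\end{equation}
The first and last relations follow from $\Phi(tx)\ge t^c\Phi(x)$. For the middle one, $xy-\Phi(x)\le0$ when $x\ge\psi(y)$, while $2xy-\Phi(x)=y\psi(y)$ at $x=\psi(y)$.

\subsection{Complexity Measures}
For a class $\cG$ of $[0,1]$-valued functions, $\cN(\cG,\alpha)$ is the least size of a subset that covers $\cG$ within $\alpha$ in sup norm. Let $\cG_l$ be such a subset for $\alpha=\eta_l$, and put
\[
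\beta_l(\cG,u)=8\log|\cG_l|+16(u+l).
\]
\begin{definition}[\citealp{russo,jin}]
For a function class $\cR$ and a family $\cD$ of distributions, $\dim(\cR,\cD,\eta)$ is the greatest length of a sequence $\mu_1,\mu_2,\dots$ in $\cD$ with the following property. For some $\eta'\ge\eta$, every $i$ has an $r\in\cR$ with $\sum_{t<i}(\EE_{\mu_t}r)^2\le\eta'^2$ and $|\EE_{\mu_i}r|>\eta'$. The eluder dimension $\dim_E(\cF,\eta)$ is the case where $\cR=\cF-\cF$ and $\cD$ consists of the point masses.
\end{definition}

\section{Confidence-Free Bounds for General Problems}
\subsection{The Fixed-Confidence Learners}
\begin{assumption}\label{ass:base}
A function $n(\epsilon,u)\ge u/\epsilon^2$ on $(0,1]\times[1,\infty)$ is nondecreasing in $u$ and satisfies
\[
t^2n(\epsilon,u)\le n(\epsilon/t,u)\le t^cn(\epsilon,u)\qquad(t\ge1)
\]
for some $c\ge2$. With $\tilde n=\kappa n\log^q(en)$ for constants $\kappa,q\ge1$, the following hold.
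\begin{enumerate}
\item[(i)] For every $u\ge1$, a deterministic learner $\alg_u$ satisfies $N_\epsilon\le\tilde n(\epsilon,u)$ for all $\epsilon$ with probability at least $1-e^{-u}$, for every model and adversary.
\item[(ii)] $\log\cN(\cJ,\epsilon)\le\epsilon^2\tilde n(\epsilon,1)$ for all $\epsilon$.
\end{enumerate}
\end{assumption}
Parametric problems have $c=2$. Larger $c$ allows nonparametric rates.

\subsection{Algorithm}
Algorithm~\ref{alg:main} runs the learners $\alg_{u_j}$ with $u_j=2^j$, $j\ge1$. Each proposes a policy, and a forecaster predicts the value of each proposal. The proposal with the best forecast is played with probability at least $1/2$. Every other proposal is assigned a level according to its predicted gap. Each level has a sampling rate and a finite capacity.

The capacities bound the predicted cost of exploration on every run, even if some learners have failed. A learner that has not failed is unlikely ever to fill a level, so it keeps correcting the forecaster.

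\paragraph{The forecaster} For each $l\ge1$ and $g\in\cJ_l$, keep a weight $W_{l,g}$, initially $2^{-l}/|\cJ_l|$. For $x=(s,\pi)$, the forecast $\hat J_k(x)$ is the smallest $z\in[0,1]$ such that
\begin{equation}\label{eq:root}
\sum_{l,g}W_{l,g}\,\sigma_{\eta_l}(g(x)-z)=0.
\end{equation}
A root exists because the left side is continuous in $z$, nonnegative at $0$ and nonpositive at $1$. After playing $x_k=(s_k,\pi_k)$, update
\begin{equation}\label{eq:update}
W_{l,g}\leftarrow W_{l,g}\exp\Big(\tfrac14\phi\,(Y_k-\hat J_k(x_k))-\tfrac3{32}\phi^2\Big),
\qquad\phi=\sigma_{\eta_l}\big(g(x_k)-\hat J_k(x_k)\big).
\end{equation}

\paragraph{Rates and capacities} Fix a $c$-profile $\Phi$. For $j\ge1$ and $l\ge0$, set
\begin{gather*}
w_j=\frac1{2j(j+1)},\qquad n_{j,l}=n(\eta_l,u_j),\qquad y_{j,l}=\eta_ln_{j,l},\qquad
\lambda_{j,l}=w_j\min\Big\{1,\frac1{\eta_l\psi(y_{j,l})}\Big\},\\
m_{j,l}=2\tilde n(\eta_l/4,u_j)+513\,\beta_{l+5}(\cJ,u_j)/\eta_l^2,\qquad
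U_{j,l}=\lfloor m_{j,l}/\lambda_{j,l}\rfloor+1.
\end{gather*}
Note that $\sum_jw_j=1/2$.

\begin{algorithm}[ht]
\caption{Confidence-free reduction}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\cC^{j,l}\leftarrow\emptyset$ for all $j\ge1$ and $l\ge0$
\For{episode $k=1,2,\dots$}
\State Receive $s_k$, and call $j$ \emph{active} if $2^{j-1}\le k$
\State Get a proposal $\pi_{k,j}$ from $\alg_{u_j}$ for each active $j$
\State Let $\pi_{k,0}$ be a proposal that maximizes $\hat J_k(s_k,\cdot)$
\For{each active $j$}
\State $g_{k,j}\leftarrow\hat J_k(s_k,\pi_{k,0})-\hat J_k(s_k,\pi_{k,j})$
\If{$g_{k,j}=0$} $p_{k,j}\leftarrow w_j$
\ElsIf{the level $l$ with $\eta_l/2<g_{k,j}\le\eta_l$ has $|\cC^{j,l}|<U_{j,l}$}
\State $p_{k,j}\leftarrow\lambda_{j,l}$, and add $k$ to $\cC^{j,l}$
\Else\ $p_{k,j}\leftarrow0$
\EndIf
\EndFor
\State Set $p_{k,0}\leftarrow1-\sum_{j\text{ active}}p_{k,j}$, draw $I_k\sim p_k$, and play $\pi_{k,I_k}$
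\State Update the forecaster. If $I_k\ge1$, show the episode to learner $I_k$ only
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:base}, for every $c$-profile $\Phi$, Algorithm~\ref{alg:main} is confidence-free uniform-PAC with
\[
N(\epsilon,\delta)=\tilde O\Big(\Phi(1/\epsilon)+\Phi^*\big(\epsilon\,n(\epsilon,2\log(5/\delta))\big)\Big).
\]
The hidden constants depend only on $\kappa$, $q$ and $c$.
\end{theorem}

In the converse below, $L$ is the regret that must be paid for one nat of evidence against an alternative model.

\begin{theorem}\label{thm:lower}
Fix a context and models $M_0,\dots,M_d\in\cM$, and let $\Delta^i(\pi)$ be the gap of $\pi$ under $M_i$. Suppose that for some $\gamma,L>0$ and all $\pi$,
\[
\Delta^0(\pi)+\Delta^i(\pi)\ge\gamma\quad(1\le i\le d),\qquad
\frac1d\sum_{i=1}^d\mathrm{KL}\big(M_0(\pi)\,\|\,M_i(\pi)\big)\le\frac{\Delta^0(\pi)}L.
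\]
Let $\Phi$ be a $2$-profile. If a confidence-free learner has $N(\epsilon,1/4)\le\Phi(1/\epsilon)$ for all $\epsilon$, then for all $\epsilon<\gamma/2$ and $\delta<1/4$,
\[
N(\epsilon,\delta)\ge\Phi^*\big(L\log(1/\delta)/8\big)-\Phi(1/\epsilon)-1.
\]
\end{theorem}

\paragraph{Scope of the Lower Bound} Suppose the policy set is finite, all divergences are finite, and $M_0$ has a unique optimal policy. Suppose also that this policy is suboptimal under some $M_1$ but produces the same observation law there. Then the hypothesis holds with $d=1$. The theorem thus covers the standard situation in which greedy play cannot reveal its own mistake.

\paragraph{Computational Efficiency} Episode $k$ queries at most $1+\log_2k$ learners. The forecaster sums over covers, and we make no efficiency claim for it.

\section{Confidence-Free Bounds for Nonlinear Bandits and Episodic MDPs}\label{sec:apps}
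\subsection{Three Settings}
Each setting has a class $\cF$ of $[0,1]$-valued functions, a true function $f^*\in\cF$, and a stream of inputs $x_t$. It also has targets $Y_t(f)$ with conditional mean $(\cT f)(x_t)$. The bounds assumed below hold for all $\alpha\in(0,1]$, with $d_K,d_E,d_B\ge1$. In the MDP settings the horizon is $H$ and the rewards lie in $[0,1/H]$. For rewards in $[0,1]$, replace $\epsilon$ by $\epsilon/H$.

\paragraph{Nonlinear bandits} The input is the chosen action, the target is its reward, and $\cT f=f^*$ is the mean reward function. We assume $\log\cN(\cF,\alpha)\le d_K\log(e/\alpha)$ and $\dim_E(\cF,\alpha)\le d_E\log(e/\alpha)$.

\paragraph{Model-based RL} The reward is known, and the transition kernel $P^*$ lies in $\cP$. The class $\cF$ consists of the maps $f_P(s,a,V)=\langle P(\cdot|s,a),V\rangle$, where $V$ ranges over the optimal value functions of models in $\cP$. Let $V_{k,h}$ be the optimal values of the model used in episode $k$. Step $(k,h)$ has input $(s_{k,h},a_{k,h},V_{k,h+1})$ and target $V_{k,h+1}(s_{k,h+1})$, and $\cT f=f^*=f_{P^*}$.

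We assume $\dim_E(\cF,\alpha)\le d_E\log(e/\alpha)$. We also assume that $\cP$ has $\alpha$-covers of log-size at most $d_K\log(e/\alpha)$ in the metric $\sup_{s,a}\mathrm{TV}(P(\cdot|s,a),P'(\cdot|s,a))$. This is stronger than the assumption of \citet{wu}, who only need covers of $\cF$.

\paragraph{Model-free RL} The functions in $\cF$ are defined on triples $(h,s,a)$, with $f(H+1,\cdot,\cdot)=0$. A step $(h,s,a,R,s')$ has input $(h,s,a)$ and target $R+\max_{a'}f(h+1,s',a')$. Thus $\cT$ is the Bellman operator. As in \citet{jin}, we assume $f^*=Q^*\in\cF$ and $\cT\cF\subseteq\cF$.

Let $\cD_h$ be the set of laws of $(s_h,a_h)$ under the greedy policies of $\cF$, from all allowed initial states. We assume $\log\cN(\cF,\alpha)\le d_K\log(e/\alpha)$ and, for every $h$,
\[
\dim\big(\{(f-\cT f)(h,\cdot,\cdot):f\in\cF\},\cD_h,\alpha\big)\le d_B\log(e/\alpha).
\]
With one initial state, this is the Bellman eluder dimension for the family $\cD_\cF$ of \citet{jin}.

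\subsection{Algorithms}
Let $\cW_l=\{\sigma_{4\eta_l}(g-g'):g,g'\in\cF_l\}$. The confidence set $\cB_k(u)$ consists of all $f\in\cF$ such that
\begin{equation}\label{eq:conf}
\sum_t\phi(x_t)\big(f(x_t)-Y_t(f)\big)\le\frac14\sum_t\phi(x_t)^2+\beta_l(\cF,u)
\qquad\text{for all }l\ge1,\ \phi\in\cW_l.
\end{equation}
The sums run over the data from episodes before $k$. The soft threshold keeps the discretization error from growing with time. As a result, no sample has to be assigned to a level. That assignment was the obstacle that \citet{wu} identified for $\cD_\cF$.

The deterministic learner $\alg_u$ picks the reward function, model or $Q$-function in $\cB_k(u)$ with the largest optimal value at $s_k$, and plays its greedy policy. It acts arbitrarily if the set is empty. In the first two settings we pass these learners to Algorithm~\ref{alg:main}.

In the model-free setting, $\cJ$ need not have finite covers, so we mix directly and share all data. For $i\ge0$ put $\nu_i=2^id_K$. Let $f_{k,i}$ be the optimistic element of the first nonempty set among $\cB_k(\nu_i),\cB_k(\nu_{i+1}),\dots$, or an arbitrary element of $\cF$ if all are empty. Play the greedy policy of $f_{k,i}$ with probability
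\begin{equation}\label{eq:mix}
p_i=2^{-i}w_i\quad(i\ge1),\qquad p_0=1-\textstyle\sum_{i\ge1}p_i.
\end{equation}

\subsection{Main Results}
\begin{theorem}[Nonlinear bandits]\label{thm:bandit}
For every $2$-profile with $\Phi(x)\ge d_Kd_Ex^2$, there is a confidence-free learner with
\[
N(\epsilon,\delta)=\tilde O\big(\Phi(1/\epsilon)+\Phi^*(d_E\log(e/\delta)/\epsilon)\big).
\]
Conversely, for every integer $d_E\ge1$ there is a class with $d_K=1+\log(d_E+1)$ on which the following holds for every $2$-profile $\Phi$. Any confidence-free learner with $N(\epsilon,1/4)\le\Phi(1/\epsilon)$ for all $\epsilon$ has
\[
N(\epsilon,\delta)\ge\Phi^*\Big(\frac{d_E\log(1/\delta)}{384\,\epsilon}\Big)-\Phi(1/\epsilon)-1
\qquad(\epsilon\le1/12,\ \delta<1/4).
\]
\end{theorem}

\begin{theorem}[Model-based RL]\label{thm:mdp}
For every $2$-profile with $\Phi(x)\ge Hd_Kd_Ex^2$, there is a confidence-free learner with
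\[
N(\epsilon,\delta)=\tilde O\big(\Phi(1/\epsilon)+\Phi^*(Hd_E\log(e/\delta)/\epsilon)\big).
\]
\end{theorem}

\begin{theorem}[Model-free RL]\label{thm:be}
With probability at least $1-2e^{-u}$, the deterministic learner $\alg_u$ has $N_\epsilon=\tilde O(H^2d_B(d_K+u)/\epsilon^2)$ for all $\epsilon$. The mixture \eqref{eq:mix} is confidence-free with
\[
N(\epsilon,\delta)=\tilde O\Big(\frac{H^2d_B}{\epsilon^2}\Big(d_K+\frac{\log^2(e/\delta)}{d_K}\Big)\Big).
\]
\end{theorem}

\begin{corollary}
Let $D$ be $d_E$, $Hd_E$ or $H^2d_B$ in the three settings respectively. A single learner has $\Delta_k\to0$ almost surely and, for all $\epsilon$ and $K$,
\[
\EE N_\epsilon=\tilde O(Dd_K/\epsilon^2),\qquad
\EE\,\mathrm{Regret}(K)=\tilde O\big(\sqrt{Dd_KK}\big).
\]
\end{corollary}
\begin{proof}
Take $\Phi(x)=Dd_Kx^2$, so that $\Phi^*(y)=y^2/(4Dd_K)$. In all three settings, $N(\epsilon,\delta)=\tilde O(C_\delta/\epsilon^2)$ with $C_\delta=D(d_K+\log^2(e/\delta)/d_K)$. On the same event, $\mathrm{Regret}(K)\le\int_0^1\min\{K,N_\epsilon\}\,d\epsilon=\tilde O(\sqrt{C_\delta K})$. Integrate both quantile bounds over $\delta\in(0,1)$.
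\end{proof}

\begin{corollary}
Let $a\ge2$ and $b>0$. Every bandit class above admits a confidence-free bound $\tilde O(\epsilon^{-a}\log^b(e/\delta))$, with constants depending on the class, if and only if $1/a+1/b\le1$.
\end{corollary}
\begin{proof}
For sufficiency, take $\Phi(x)=d_Kd_E(x^2+x^a)$. Then $\Phi^*(y)\le y^{a/(a-1)}$, and $a/(a-1)\le\min\{a,b\}$. For necessity, fix $\epsilon$ and any $a'>a$. Apply the lower bound with $\Phi(x)=Cx^{a'}$ for a large $C$. Letting $\delta\to0$ gives $b\ge a'/(a'-1)$. Now let $a'\downarrow a$.
\end{proof}

\paragraph{Optimality of the Result} Once the typical complexity $\Phi$ is prescribed, Theorem~\ref{thm:bandit} determines the worst-case dependence on $\epsilon$, $\delta$ and $d_E$ up to logarithmic factors. Randomization cannot be avoided (see the end of Appendix~\ref{app:lower}). We do not claim that the powers of $H$ are optimal.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
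Write $\beta_l(u)=\beta_l(\cJ,u)$. Let $\Delta_{k,j}$ be the true gap of $\pi_{k,j}$, and let $e_{k,j}=|\hat J_k-J_M|(s_k,\pi_{k,j})$. The definition of $g_{k,j}$ gives, for active $j$,
\begin{equation}\label{eq:compare}
|\Delta_{k,j}-\Delta_{k,0}-g_{k,j}|\le e_{k,j}+e_{k,0}.
\end{equation}
Average over $j$ and use $1-p_{k,0}\le p_{k,0}$. This yields
\begin{equation}\label{eq:split}
\Delta_k\le X_k+\Delta_{k,0}+\bar e_k,\qquad
X_k=\sum_{j\ge1}p_{k,j}g_{k,j},\qquad\bar e_k=\sum_{j\ge0}p_{k,j}e_{k,j}.
\end{equation}

We need three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first says that the forecaster makes finitely many errors at each scale, although it is not told $u$.
\begin{lemma}\label{lem:forecast}
For each $u\ge1$, with probability at least $1-2e^{-u}$, we have $\sum_k(e_{k,I_k}-2\eta_l)_+^2\le\beta_l(u)$ for all $l\ge1$.
\end{lemma}
The second involves only one of the base learners. The others may fail arbitrarily.
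\begin{lemma}\label{lem:budget}
For each $j$, with probability at least $1-5e^{-u_j}$,
\begin{align}
\sum_{k\ge2^{j-1}}p_{k,j}\ind\{\Delta_{k,0}+g_{k,j}>\eta_l/2\}&\le m_{j,l}&&\text{for all }l\ge0,\label{eq:budget}\\
\sum_k(\bar e_k-2\eta_l)_+^2&\le3\beta_l(u_j)&&\text{for all }l\ge1.\label{eq:error}
\end{align}
\end{lemma}
The third describes the rates and the capacities.
\begin{lemma}\label{lem:cap}
The rate $\lambda_{j,l}$ is nondecreasing in $l$ and at most $w_j$. For a constant $C=C(\kappa,q,c)$,
\[
U_{j,l}\le C\log^C(en_{j,l})\max\{n_{j,l},\,y_{j,l}\psi(y_{j,l})\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $j\ge1$ be the least index with $u_j\ge\log(5/\delta)$, so that $u_j\le2\log(5/\delta)$. We work on the event of Lemma~\ref{lem:budget} for this $j$. Fix $\epsilon\in(0,1]$ and write $n=n(\epsilon,u_j)$. By \eqref{eq:split}, $\Delta_k>\epsilon$ implies $X_k>\epsilon/2$, $\Delta_{k,0}>\epsilon/4$ or $\bar e_k>\epsilon/4$. We count the three cases separately.

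\emph{Exploration.} If $X_k>\epsilon/2$, then some $i$ has $p_{k,i}g_{k,i}>w_i\epsilon$. Hence $k\in\cC^{i,l}$ for a level with $\min\{\eta_l,1/\psi(y_{i,l})\}>\epsilon$. By the definition of $\psi$, such a pair satisfies $y_{i,l}<\epsilon\,\Phi(1/\epsilon)$. Therefore
\[
y_{i,l}\psi(y_{i,l})<\Phi(1/\epsilon),\qquad
2^i4^l\le n_{i,l}=y_{i,l}/\eta_l<\Phi(1/\epsilon).
\]
There are $O(\log^2(e+\Phi(1/\epsilon)))$ such pairs, and $|\cC^{i,l}|\le U_{i,l}$ always holds. By Lemma~\ref{lem:cap}, this case occurs $\tilde O(\Phi(1/\epsilon))$ times.

\emph{The greedy policy.} Every member of $\cC^{j,l}$ contributes $\lambda_{j,l}$ to the sum in \eqref{eq:budget}. Thus $|\cC^{j,l}|\le m_{j,l}/\lambda_{j,l}<U_{j,l}$ at all times, and no level of learner $j$ ever fills.

Suppose that $j$ is active and $\Delta_{k,0}>\epsilon/4$. Choose $l\ge0$ with
\[
\eta_l/2<\min\{1,\Delta_{k,0}+g_{k,j}\}\le\eta_l.
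\]
Then $\eta_l>\epsilon/4$ and $g_{k,j}\le\eta_l$. Since no level is full, Lemma~\ref{lem:cap} gives $p_{k,j}\ge\lambda_{j,l}$. By \eqref{eq:budget}, at most $U_{j,l}$ episodes correspond to this $l$.

For $\eta_l>\epsilon/4$, the growth condition on $n$ gives $n_{j,l}\le4^cn$ and $y_{j,l}\le4^c\epsilon n$. There are $O(\log(e/\epsilon))$ such levels. Also, learner $j$ is inactive in fewer than $u_j\le n$ episodes. By Lemma~\ref{lem:cap} and \eqref{eq:profile}, this case occurs $\tilde O(n+\Phi^*(\epsilon n))$ times.

\emph{Forecast errors.} Choose $l$ with $\epsilon/16<2\eta_l\le\epsilon/8$. By \eqref{eq:error} and Assumption~\ref{ass:base}(ii), we have $\bar e_k>\epsilon/4$ at most $192\beta_l(u_j)/\epsilon^2=\tilde O(n)$ times.

Finally, $n\le\Phi(1/\epsilon)+\Phi^*(\epsilon n)$ by the definition of $\Phi^*$. Add the three counts and use the monotonicity of $n$ in $u$.
\end{proof}

\section{Conclusion}
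We showed that a uniform-PAC guarantee can hold at all confidence levels at once, and that its cost is described by convex conjugacy. With randomized policies, almost sure convergence, $\sqrt K$ expected regret and an $\epsilon^{-2}$ bound on the number of bad episodes are compatible under general function approximation. We leave open efficient implementations, bilinear classes without completeness, and the full frontier in the model-free setting.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The adversary always presents the given context. Put $y=L\log(1/\delta)/8$, $x=\psi(y)$ and $T=\lfloor\Phi(x)\rfloor=\lfloor xy\rfloor$. Let $\Delta_k^i$ be the gap of $p_k$ under $M_i$. Both hypotheses are linear in the policy, so they also hold on average over $p_k$. Define
\[
G=\Big\{\sum_{k\le T}\Delta_k^0\le2y\ \text{ and }\ \#\{k\le T:\Delta_k^0>\epsilon\}\le\Phi(1/\epsilon)\Big\}.
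\]
Under $M_0$, with probability at least $3/4$, we have $N_\eta\le\Phi(1/\eta)$ for all $\eta$. For $\eta\ge1/x$ we also have $\Phi(1/\eta)\le\Phi(x)/(x\eta)^2$. On that event,
\[
\sum_{k\le T}\Delta_k^0\le\frac Tx+\int_{1/x}^\infty\frac{\Phi(x)}{(x\eta)^2}\,d\eta\le\frac{2\Phi(x)}x=2y.
\]
Hence $\PP_{M_0}(G)\ge3/4$.

Stop the interaction after $T$ episodes, or just before playing an episode that would bring $\sum_k\Delta_k^0$ above $2y$. The stopped transcript, including the learner's coins, determines whether $G$ occurs. By the chain rule, the divergence from its law under $M_0$ to its law under $M_i$ is at most $2y/L$ on average over $i$. Fix an $i$ for which it is at most $2y/L$. Data processing gives
\[
\tfrac34\log\frac1{\PP_{M_i}(G)}-\log2\le\frac{2y}L=\tfrac14\log\frac1\delta.
\]
Since $\delta<1/4$, it follows that $\PP_{M_i}(G)>\delta$.

On $G$, at least $T-\Phi(1/\epsilon)$ episodes have $\Delta_k^0\le\epsilon$, and each of them has $\Delta_k^i\ge\gamma-\epsilon>\epsilon$. Thus $N(\epsilon,\delta)\ge T-\Phi(1/\epsilon)$. By \eqref{eq:profile}, $T\ge\Phi^*(y)-1$. \qed

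\paragraph{Deterministic learners} Suppose the policy set is finite and $d=1$. A deterministic uniform-PAC learner has bounded total regret under $M_0$ on its success event. The same argument, with this bound in place of $2y$ and with $T\to\infty$, shows that the learner fails to converge under $M_1$ with positive probability. This is the obstruction of \citet{dann}.

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:lemmas}
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^v$ with probability at most $e^{-v}$. Let $\xi_t$ be conditionally $1$-sub-Gaussian, let $\phi_t$ be predictable, and let $Z_t\in[0,1]$ be adapted. For fixed $\theta\in\mathbb R$, each of the following holds for all $T$ with probability at least $1-e^{-v}$:
\begin{align}
\theta\sum_{t\le T}\phi_t\xi_t&\le\frac{\theta^2}2\sum_{t\le T}\phi_t^2+v,\label{eq:v1}\\
\sum_{t\le T}\EE_tZ_t&\le2\sum_{t\le T}Z_t+2v.\label{eq:v2}
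\end{align}
For \eqref{eq:v2}, note that $\EE_te^{-Z_t}\le1-(1-1/e)\EE_tZ_t\le e^{-\EE_tZ_t/2}$.

\subsection{Proof of Lemma~\ref{lem:forecast}}
Write $Y_k-\hat J_k(x_k)=b_k+\xi_k$, where $b_k=J_M(x_k)-\hat J_k(x_k)\in[-1,1]$. Given the past and $x_k$, the factor in \eqref{eq:update} has mean at most
\[
\exp(\phi b_k/4-\phi^2/16)\le1+\phi b_k/4,
\]
because $e^{z-z^2}\le1+z$ for $z\ge-1/2$. By \eqref{eq:root}, the total weight is a supermartingale. It starts at $1$, so it stays at most $e^u$ with probability at least $1-e^{-u}$.

For each $l$, fix $g\in\cJ_l$ within $\eta_l$ of $J_M$, and let $\phi_k$ be its value of $\phi$ in \eqref{eq:update}. Then $\phi_kb_k\ge\phi_k^2$ and $|\phi_k|\ge(|b_k|-2\eta_l)_+$. Apply \eqref{eq:v1} with $\theta=-1/4$ and $v=u+l$. The total failure probability over $l$ is at most $e^{-u}$. Outside these failures, at all times,
\[
u\ge\log W_{l,g}\ge-\log(2^l|\cJ_l|)+\Big(\frac14-\frac1{32}-\frac3{32}\Big)\sum_k\phi_k^2-u-l.
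\]
Hence $\sum_k\phi_k^2\le\beta_l(u)$. Since $|b_k|=e_{k,I_k}$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}
Write $u=u_j$. Learner $j$ is deterministic, and $I_k$ is drawn before the observation. So an adversary who knows $M$ can generate the contexts shown to learner $j$ by simulating all the other episodes. If learner $j$ is drawn only finitely often, we pad its sequence arbitrarily. Assumption~\ref{ass:base}(i) therefore applies to the episodes with $I_k=j$. We work on its success event and on that of Lemma~\ref{lem:forecast}.

Fix $l\ge0$ and let
\[
B_k=\{I_k=j,\ \Delta_{k,j}>\eta_l/4\}\cup\{e_{k,I_k}>\eta_l/8\}.
\]
Since $2\eta_{l+5}=\eta_l/16$, the two success events give
\[
\sum_k\ind_{B_k}\le\tilde n(\eta_l/4,u)+256\,\beta_{l+5}(u)/\eta_l^2.
\]
Suppose $\Delta_{k,0}+g_{k,j}>\eta_l/2$. By \eqref{eq:compare}, we have $\Delta_{k,j}>\eta_l/4$, $e_{k,j}>\eta_l/8$ or $e_{k,0}>\eta_l/8$. As $p_{k,0}\ge p_{k,j}$, each case implies $\PP_k(B_k)\ge p_{k,j}$. Now \eqref{eq:v2} with $Z_k=\ind_{B_k}$ and $v=u+l+1$ proves \eqref{eq:budget}.

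For \eqref{eq:error}, put $Z_k=(e_{k,I_k}-2\eta_l)_+^2$. Jensen's inequality gives $(\bar e_k-2\eta_l)_+^2\le\EE_kZ_k$. Apply \eqref{eq:v2} with $v=u+l$, and then Lemma~\ref{lem:forecast}.

Each of the two uses of \eqref{eq:v2} fails with probability at most $e^{-u}$ in total over $l$. The overall failure probability is at most $5e^{-u}$. \qed

\subsection{Proof of Lemma~\ref{lem:cap}}
The growth condition gives $y_{j,l+1}\le2^{c-1}y_{j,l}$. By \eqref{eq:profile}, $\eta_{l+1}\psi(y_{j,l+1})\le\eta_l\psi(y_{j,l})$, which proves the monotonicity.

Since $n_{j,l}\ge2^j4^l$, both $j$ and $l$ are $O(\log n_{j,l})$. The growth condition and Assumption~\ref{ass:base}(ii) then give $m_{j,l}=\tilde O(n_{j,l})$. Finally,
\[
n_{j,l}/\lambda_{j,l}=2j(j+1)\max\{n_{j,l},\,y_{j,l}\psi(y_{j,l})\},
\]
which gives the bound on $U_{j,l}$. \qed

\section{Proof of Theorems in Section~\ref{sec:apps}}
Here $\beta_l(u)=\beta_l(\cF,u)$. The symbol $\lesssim$ hides absolute constants and factors that are polylogarithmic in $H$, $u$, the dimensions and the inverse accuracy.

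\subsection{Two Lemmas}
\begin{lemma}\label{lem:conf}
In each setting, under any learner, the following holds for all $k$ with probability at least $1-e^{-u}$. First, $f^*\in\cB_k(u)$. Second, for every $f\in\cB_k(u)$ and $l\ge1$, some $\phi\in\cW_l$ satisfies
\[
|f-\cT f|\le|\phi|+6\eta_l\ \text{ pointwise},\qquad\sum_t\phi(x_t)^2\le4\beta_l(u),
\]
where the sum runs over the data before episode $k$.
\end{lemma}
\begin{proof}
In all three settings, $\cT f^*=f^*$ and $\cT\cF\subseteq\cF$. Both $\cT$ and $Y_t$ are $1$-Lipschitz in the sup norm. For fixed $g$, the variable $\xi_t(g)=\cT g(x_t)-Y_t(g)$ is conditionally $1$-sub-Gaussian.

Apply \eqref{eq:v1} with $\theta=\pm1/2$ and $v=\beta_l(u)/2$. This gives, at all times,
\[
\Big|\sum_t\phi(x_t)\xi_t(g)\Big|\le\frac14\sum_t\phi(x_t)^2+\beta_l(u)
\qquad(l\ge1,\ \phi\in\cW_l,\ g\in\cF_l\cup\{f^*\}).
\]
The failure probability is at most $\sum_l4|\cF_l|^3e^{-\beta_l(u)/2}\le e^{-u}$. Taking $g=f^*$ proves the first claim.

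For the second, choose $g,g'\in\cF_l$ within $\eta_l$ of $f$ and $\cT f$ respectively, and put $\phi=\sigma_{4\eta_l}(g-g')$. The pointwise bound is immediate. The residual $f(x_t)-Y_t(f)$ differs from $(g-g')(x_t)+\xi_t(g)$ by at most $4\eta_l$. Since $\phi\cdot(g-g')=\phi^2+4\eta_l|\phi|$,
\[
\phi(x_t)\big(f(x_t)-Y_t(f)\big)\ge\phi(x_t)^2+\phi(x_t)\xi_t(g).
\]
Sum over $t$ and use \eqref{eq:conf}. This gives $\frac12\sum_t\phi(x_t)^2\le2\beta_l(u)$.
\end{proof}

The next lemma adapts the counting argument of \citet[Proposition 3]{russo}.
\begin{lemma}\label{lem:count}
Let $d\ge\max\{1,\dim(\cR,\cD,\eta)\}$ and $0\le\rho\le\eta/(2\sqrt d)$. Let $(\mu_i,r_i)_{i\le T}$ be a sequence in $\cD\times\cR$ with $|\EE_{\mu_i}r_i|>\eta$. Suppose that for each $i$,
\[
\sum_t(|\EE_{\mu_t}r_i|-\rho)_+^2\le b,
\]
where the sum omits at most $m$ of the indices $t<i$. Then $T\le4db/\eta^2+2d(m+1)$.
\end{lemma}
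\begin{proof}
Over the same indices, $\sum_t(\EE_{\mu_t}r_i)^2\le b':=2b+T\eta^2/(2d)$. Place the indices in order into $\lfloor b'/\eta^2\rfloor+m+1$ bins. When $i$ arrives, at most $m$ bins contain an omitted index. At most $\lfloor b'/\eta^2\rfloor$ other bins have $\sum_{t\in\text{bin}}(\EE_{\mu_t}r_i)^2>\eta^2$. Put $i$ in a bin of neither kind.

By the definition of the dimension, each bin receives at most $d$ indices. Hence $T\le2db/\eta^2+T/2+d(m+1)$.
\end{proof}
We always apply this lemma with $\rho=6\eta_l$ for the least admissible $l$. For that choice, $\beta_l(u)\lesssim d_K+u$.

\subsection{Proof of Theorem~\ref{thm:bandit}}
Let $f_k$ be the optimistic choice of $\alg_u$. On the event of Lemma~\ref{lem:conf}, $\Delta_k\le f_k(x_k)-f^*(x_k)$. Apply Lemma~\ref{lem:count} to the rounds with $\Delta_k>\epsilon$, taking $m=0$ and $b=4\beta_l(u)$. This gives $N_\epsilon\lesssim d_E(d_K+u)/\epsilon^2$.

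Thus Assumption~\ref{ass:base} holds with $n(\epsilon,u)=d_E(d_K+u)/\epsilon^2$ and $c=2$. By convexity and \eqref{eq:profile},
\[
\Phi^*(\epsilon n)\le2\Phi^*(d_Ed_K/\epsilon)+2\Phi^*(d_Eu/\epsilon).
\]
Since $\Phi(x)\ge d_Kd_Ex^2$, we have $\Phi^*(d_Ed_K/\epsilon)\le d_Ed_K/(4\epsilon^2)\le\Phi(1/\epsilon)$. Theorem~\ref{thm:upper} now gives the upper bound.

For the lower bound, put $d=d_E$ and take Bernoulli arms $0,\dots,d$. For each $\gamma\in[0,1/4]$, the class contains the following $d+1$ models. In $M_0$, arm $0$ has mean $1/2$ and every other arm has mean $1/2-\gamma$. In $M_i$, the mean of arm $i$ is raised to $1/2+\gamma$.

The class has $\alpha$-covers of size at most $(d+1)e/\alpha$. Its eluder dimension is at most $d$, because an independent sequence cannot repeat an arm or contain arm $0$. Every arm has $\Delta^0+\Delta^i\ge\gamma$. Also,
\[
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\gamma)\,\|\,\mathrm{Ber}(\tfrac12+\gamma)\big)
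=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.
\]
So Theorem~\ref{thm:lower} applies with $L=d/(16\gamma)$. Take $\gamma=3\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:mdp}}
Two kernels at distance $\alpha$ have $\|f_P-f_{P'}\|_\infty\le\alpha$ and $\|J_P-J_{P'}\|_\infty\le H\alpha$. This gives the entropy bounds for both $\cF$ and $\cJ$. It remains to verify Assumption~\ref{ass:base}(i) with $n(\epsilon,u)=Hd_E(d_K+u)/\epsilon^2$.

Run $\alg_u$ and work on the event of Lemma~\ref{lem:conf}. Let $P_k$ be the optimistic model, and let $e_{k,h}$ be the value of $|f_{P_k}-f_{P^*}|$ at the input of step $(k,h)$. By the Bellman equations,
\[
\sum_{i<h}e_{k,i}+(V_{k,h}-V_h^{\pi_k})(s_{k,h})
\]
is a submartingale in $h$. By optimism, it starts at a value of at least $\Delta_k$. Stop it at the first $h$ with $\sum_{i\le h}e_{k,i}>1$, or at $H+1$ if there is none. This is a stopping time because $s_{k,h}$ determines $e_{k,h}$. Values lie in $[0,1]$, so $\Delta_k\le2\EE_k\min\{1,\sum_he_{k,h}\}$. With $\eta=\epsilon/(4H)$, it follows that
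\begin{equation}\label{eq:mdp}
\Delta_k\le\epsilon/2+2\EE_kZ_k,\qquad
Z_k=\min\Big\{1,\sum_he_{k,h}\ind\{e_{k,h}>\eta\}\Big\}.
\end{equation}

Choose $d$ and $l$ for the scale $\eta$, and write $\beta=\beta_l(u)$. Apply Lemma~\ref{lem:count} with $m=H-1$, omitting the steps of the current episode. For every $\eta'\ge\eta$, at most $16d\beta/\eta'^2+2dH$ errors exceed $\eta'$.

Sort the errors that exceed $\eta$ in decreasing order. There are at most $T=16d\beta/\eta^2+2dH$ of them, and for $i>4dH$ the square of the $i$th is at most $32d\beta/i$. The first $4dH$ errors affect at most $4dH$ episodes, each with $Z_k\le1$. Cauchy--Schwarz in the remaining episodes gives
\[
\sum_kZ_k^2\le4dH+32Hd\beta(1+\log T)\lesssim Hd_E(d_K+u).
\]
By \eqref{eq:mdp}, $\Delta_k>\epsilon$ implies $\EE_kZ_k^2>\epsilon^2/16$. For each $\epsilon=2^{-i}$ with $i\ge1$, apply \eqref{eq:v2} to $Z_k^2$ with $v=u+i$. Since $N_\epsilon$ is monotone in $\epsilon$, we get $N_\epsilon\lesssim n(\epsilon,u)$ for all $\epsilon$ with probability at least $1-2e^{-u}$.

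Running the learner with $u+1$ in place of $u$ verifies the assumption. We conclude as in the proof of Theorem~\ref{thm:bandit}, with $Hd_E$ in place of $d_E$. \qed

\subsection{Proof of Theorem~\ref{thm:be}}
Let $\pi_{k,i}$ be the greedy policy of $f_{k,i}$. Let $J_{k,i}$ be its value, $\Delta_{k,i}$ its gap, and $\mu_{k,h}^i$ its law of $(s_h,a_h)$, all from the initial state $s_k$. Define
\[
v_k(f)=\max_af(1,s_k,a),\qquad
\cE_k(f,i)=\sum_h\EE_{\mu_{k,h}^i}(f-\cT f)(h,\cdot,\cdot).
\]
Bounding $f(h,s,a)$ by its maximum over $a$ and telescoping gives
\begin{equation}\label{eq:tele}
\cE_k(f,i)\le v_k(f)-J_{k,i},\qquad\text{with equality for }f=f_{k,i}.
\end{equation}

\emph{Counting large Bellman errors.} Fix $u$. For all $h$, $l$ and $\phi\in\cW_l$, apply \eqref{eq:v2} to $\phi(x_{t,h})^2$ with $v=\beta_l(u)/2+\log H$. Here $x_{t,h}$ is the input at step $h$ of episode $t$. These bounds and Lemma~\ref{lem:conf} hold together on an event $G_u$ of probability at least $1-2e^{-u}$.

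The expectation $\EE_t$ averages over the mixture. So on $G_u$, Jensen's inequality gives
\[
p_i\sum_{t<k}\Big(\big|\EE_{\mu_{t,h}^i}(f-\cT f)(h,\cdot,\cdot)\big|-6\eta_l\Big)_+^2\le9\beta_l(u)+2\log H
\]
for all $i,k,h,l$ and all $f\in\cB_k(u)$.

Now fix $i$, a scale $\eta\in(0,1]$, and any sequence $f_k\in\cB_k(u)$. Let $z_{k,h}$ be the absolute value of the $h$th term of $\cE_k(f_k,i)$. Apply Lemma~\ref{lem:count} with $m=0$ at each dyadic scale, and sum over the scales. This gives, for each $h$,
\[
\sum_kz_{k,h}^2\ind\{z_{k,h}>\eta/(2H)\}\lesssim d_B(d_K+u)/p_i.
\]
If $|\cE_k(f_k,i)|>\eta$, then $\sum_hz_{k,h}^2\ind\{z_{k,h}>\eta/(2H)\}>\eta^2/(4H)$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:becount}
\#\{k:|\cE_k(f_k,i)|>\eta\}\lesssim\frac{H^2d_B(d_K+u)}{p_i\eta^2}.
\end{equation}
The same argument applies to $\alg_u$, which is a mixture with a single component of weight $1$. There, optimism and \eqref{eq:tele} bound $\Delta_k$ by the Bellman error of the chosen function. This proves the first claim.

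\emph{The mixture.} Let $j\ge1$ be the least index with $\nu_j\ge\log(4/\delta)$. We work on $\bigcap_{i\ge j}G_{\nu_i}$, which has probability at least $1-4e^{-\nu_j}\ge1-\delta$.

For $i\ge j$, optimism and \eqref{eq:tele} give $\Delta_{k,i}\le\cE_k(f_{k,i},i)$. For $i<j$, the function $f_{k,i}$ need not be optimistic. It does lie in $\cB_k(\nu_j)$, because the sets increase with $u$ and $\cB_k(\nu_j)$ is nonempty. Optimism of $f_{k,j}$ and \eqref{eq:tele} give
\begin{align*}
\Delta_{k,i}
&\le[v_k(f_{k,j})-J_{k,j}]+[J_{k,j}-v_k(f_{k,i})]+[v_k(f_{k,i})-J_{k,i}]\\
&\le\cE_k(f_{k,j},j)-\cE_k(f_{k,i},j)+\cE_k(f_{k,i},i).
\end{align*}

Since $\sum_iw_i=1/2$, an episode with $\Delta_k>\epsilon$ falls into one of two cases.
\begin{itemize}
\item Some $i<j$ has $\Delta_{k,i}>\epsilon/2$. Apply \eqref{eq:becount} to the three terms above, with $u=\nu_j$ and $\eta=\epsilon/6$, and use $p_i\ge p_j$. The number of such episodes is $\lesssim jH^2d_B\nu_j/(p_j\epsilon^2)\lesssim H^2d_B\nu_j^2/(d_K\epsilon^2)$.
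\item Some $i\ge j$ has $\Delta_{k,i}>2^i\epsilon$, which forces $i\le\log_2(1/\epsilon)$. By \eqref{eq:becount}, each such $i$ accounts for $\lesssim H^2d_B\nu_i/(p_i4^i\epsilon^2)=H^2d_Bd_K/(w_i\epsilon^2)$ episodes.
\end{itemize}
Adding the counts and using $\nu_j\le2(d_K+\log(4/\delta))$ proves the theorem. \qed

\end{document}
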